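\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bW}{\bm{W}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bc}{\bm{c}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Stability Constants for Super-Resolution via\\ Matrix-Valued Beurling--Selberg Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information matrix (FIM) of super-resolution from $N$ trigonometric moments is known to stay well conditioned when the sources are $\alpha/N$ apart with $\alpha>2$. This paper determines how well. For every real $\alpha\ge2$, the spectrum of the normalized FIM is shown to lie between $(1-1/\alpha)(1-2/\alpha)$ and $(1+1/\alpha)(1+2/\alpha)$. Both bounds are optimal at every integer $\alpha$, so stability holds if and only if $\alpha>2$. The exact worst-case eigenvalues are also found for a set of real $\alpha$ of density one: they are given by the same formulas at $\lceil\alpha\rceil$, except in windows just above the integers whose width is of exact order $\alpha^{-1/2}$. The proofs use bandlimited majorants and minorants that take values in Hermitian forms.
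\end{abstract}

\section{Introduction}

Super-resolution asks for the amplitudes and locations of point sources, given finitely many noisy Fourier coefficients. The Fisher information matrix (FIM) measures the difficulty of this task independently of any algorithm. Its conditioning depends on the separation parameter $\alpha$, which is the number of measurements times the minimal distance between sources.

Ferreira Da Costa and Mitra~\cite{FM} bounded the extreme eigenvalues of the FIM by two numerically evaluated functions of $\alpha$. Their lower bound is positive for $\alpha\ge3.54$. They conjectured that $\alpha>2$ suffices, and Hockmann~\cite{H} proved it. The question studied here is what the best bounding functions are.

\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:stab} recalls the model and earlier work, and states the main result, Theorem~\ref{thm:main}. It gives closed-form bounds for all $\alpha\ge2$, and the exact optimal constants for all integers and for a density-one set of real $\alpha$. Section~\ref{sec:approx} introduces a matrix-valued box approximation problem and derives the eigenvalue bounds from two families of approximants. These are constructed in Section~\ref{sec:constr}, which also solves the extremal problem of~\cite{FM} at integer $\alpha$. Section~\ref{sec:sharp} exhibits the worst-case configurations, and Section~\ref{sec:concl} lists what remains open.

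\subsection{Notation and Definitions}

We write $e(t)=e^{2\pi it}$, $\widehat g(\xi)=\int g(t)e(-\xi t)\,dt$, and
\[
S(s)=\pi^{-2}\sin^2(\pi s),\qquad K(s)=S(s)/s^2 .
\]
The indicator of $[-\beta/2,\beta/2]$ is $I_\beta$. The symbol $\eps\in\{+1,-1\}$ is a sign, with $+1$ for upper bounds and $-1$ for lower bounds. All implied constants are absolute.

Let $N=2n+1$ and $\btau\in(\mathbb R/\mathbb Z)^r$ with $r\ge2$. The minimal wrap-around distance between entries of $\btau$ is $\Delta\le1/2$. The sensitivity matrix $\bW\in\mathbb C^{N\times2r}$ of~\cite{FM} acts on $\bu=(\bu_0,\bu_1)\in\mathbb C^r\times\mathbb C^r$ by
\[
(\bW\bu)_k=\frac1{\sqrt N}\sum_{\ell=1}^r\bigl(u_{0,\ell}-2\pi iC_Nk\,u_{1,\ell}\bigr)e(-k\tau_\ell),\qquad |k|\le n,
\]
where $4\pi^2C_N^2=12/(N^2-1)$. Its columns have unit norm.

\section{The Stability of Super-Resolution}\label{sec:stab}

\subsection{Signal Model}

One observes $y_k=N^{-1/2}\sum_\ell c_\ell e(-k\tau_\ell)+w_k$ for $|k|\le n$. The noise is white Gaussian with variance $\sigma^2$, and $1\le|c_\ell|\le\kappa$. We use the FIM of the parameters $(\bc,C_N^{-1}\btau)$ in the form given in~\cite{FM}:
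\begin{equation}\label{eq:J}
\bJ=\sigma^{-2}\diag(\bm 1,\bc)^{\mathsf H}\,\bW^{\mathsf H}\bW\,\diag(\bm 1,\bc).
\end{equation}

\subsection{Known Bounds and Resolution Limits}

When the locations are known, only the Vandermonde block of $\bW$ matters. Selberg's functions~\cite{S,V} place its squared singular values in $[1-1/\alpha,1+1/\alpha]$ when $N\Delta\ge\alpha$; see~\cite{M,AB}. These functions decay too slowly to handle the derivative block, and~\cite{FM} cubes them at the price of a factor three in bandwidth.

Hockmann~\cite{H} reached the threshold $2$ with a minorant from~\cite{HK} and extended the result to higher dimensions. His lower bound has an unspecified constant and does not cover $\alpha=2$. Ferreira Da Costa treated general point spread functions by second-order approximation~\cite{F1} and bounded weighted Fourier matrices through the variation of the weights~\cite{F2}. A discrete-variation approach to weighted and confluent systems is proposed in~\cite{F3}, which we know only through its description in~\cite{GFL}. The paper~\cite{GFL} itself treats radial weights in any dimension. Clustered nodes, a different regime, are studied in~\cite{BD}. To our knowledge, the optimal constants for the FIM have not previously been determined for any $\alpha>2$.

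\subsection{Optimal Bounds on the Fisher Information Matrix}

\begin{definition}[Optimal stability constants]
Fix $\kappa\ge1$ and set
\[
h_-(\alpha)=\sigma^2\inf\lambda_{\min}(\bJ),\qquad h_+(\alpha)=\sigma^2\kappa^{-2}\sup\lambda_{\max}(\bJ),
\]
over all $N,r,\btau,\bc$ with $N\Delta\ge\alpha$ and $1\le|c_\ell|\le\kappa$. The problem is \emph{stable} at $\alpha$, in the sense of~\cite{FM}, if $h_-(\alpha)>0$.
\end{definition}

Thus $h_\pm$ are the best functions that can appear in the main result of~\cite{FM}. Put
\[
H_\pm(x)=\Bigl(1\pm\frac1x\Bigr)\Bigl(1\pm\frac2x\Bigr).
\]

\begin{theorem}[Worst-case spectrum of the FIM]\label{thm:main}
Let $\kappa\ge1$, $\alpha\ge2$ and $m=\lceil\alpha\rceil$. There are absolute constants $C,c,m_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] We have
\[
H_-(\alpha)\le h_-(\alpha)\le H_-(m),\qquad H_+(m)\le h_+(\alpha)\le H_+(\alpha).
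\]
In particular $h_\pm(\alpha)=H_\pm(\alpha)$ at every integer $\alpha\ge2$, and the problem is stable if and only if $\alpha>2$.
\item[(b)] If $\alpha\ge m-1+Cm^{-1/2}$, then $h_\pm(\alpha)=H_\pm(m)$.
\item[(c)] If $m\ge m_0$ and $\alpha\le m-1+cm^{-1/2}$, then $|h_\pm(\alpha)-H_\pm(m)|\ge m^{-2}$.
\end{enumerate}
\end{theorem}

Part (a) gives $h_\pm(\alpha)=1\pm3/\alpha+O(\alpha^{-2})$. At $\alpha=3.54$, where the bound of~\cite{FM} first becomes positive, it gives $h_-\ge0.31$. Part (b) determines $h_\pm$ on $[2,X]$ outside a set of measure $O(\sqrt X)$. Part (c) shows that the formula in (b) does fail on a set of that order.

We do not claim that $H_-$ is the best available bound just above $2$. Evaluating the minorant used in~\cite{H} gives $6(\alpha^2-4)/\alpha^5$, which is larger than $H_-(\alpha)$ on an initial part of $(2,2.6)$ and smaller afterwards.

\subsection{Proof of Theorem~\ref{thm:main}}

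The theorem follows from two lemmas, proved in Sections~\ref{sec:approx} and~\ref{sec:sharp}.

\begin{lemma}[Conditioning of $\bW$]\label{lem:W}
Let $N\Delta\ge\alpha\ge2$ and $m=\lceil\alpha\rceil$. For all $\bu$,
\begin{equation}\label{eq:W1}
\Bigl(1-\frac2\alpha\Bigr)\|\bu_0\|^2+H_-(\alpha)\|\bu_1\|^2\le\|\bW\bu\|^2\le\Bigl(1+\frac2\alpha\Bigr)\|\bu_0\|^2+H_+(\alpha)\|\bu_1\|^2 .
\end{equation}
There is an absolute constant $C$ such that, if $\alpha\ge m-1+Cm^{-1/2}$, then
\begin{equation}\label{eq:W2}
H_-(m)\|\bu\|^2\le\|\bW\bu\|^2\le H_+(m)\|\bu\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Worst-case configurations]\label{lem:sharp}
For every integer $m\ge2$ and each sign $\eps$, we have $\eps h_\eps(m)\ge\eps H_\eps(m)$. If $m\ge3$ and $0<z\le1/4$, then
\begin{equation}\label{eq:window}
\eps h_\eps(m-1+z)\ge\eps H_\eps(m-\tfrac12)-O(z^2m^{-1}+m^{-3}).
\end{equation}
\end{lemma}

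By~\eqref{eq:J}, the spectrum of $\sigma^2\bJ$ lies in $[\sigma_{\min}(\bW)^2,\kappa^2\sigma_{\max}(\bW)^2]$. Since $1-2/\alpha\ge H_-(\alpha)$ and $1+2/\alpha\le H_+(\alpha)$, inequality~\eqref{eq:W1} gives $h_-(\alpha)\ge H_-(\alpha)$ and $h_+(\alpha)\le H_+(\alpha)$. By definition $h_-$ is non-decreasing and $h_+$ is non-increasing. Lemma~\ref{lem:sharp} therefore gives the other two inequalities of (a), and $h_-=0$ for $\alpha\le2$.

Part (b) follows from (a) and~\eqref{eq:W2}. Part (c) follows from~\eqref{eq:window} with $c$ small, because $\eps(H_\eps(m-\frac12)-H_\eps(m))=\frac32m^{-2}+O(m^{-3})$. \qed

Inequality~\eqref{eq:W1} also bounds the Cram\'er--Rao matrix blockwise. For $\alpha>2$,
\[
\bJ^{-1}\preceq\sigma^2\diag\Bigl(\frac{\alpha}{\alpha-2}\,\bm 1,\ \frac{\alpha^2}{(\alpha-1)(\alpha-2)}\,\bigl(|c_\ell|^{-2}\bigr)_\ell\Bigr).
\]

\section{Relationship with Bandlimited Approximation}\label{sec:approx}

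\subsection{Matrix-Valued Box Approximations}

In~\cite{FM,H} the box is replaced by a scalar bandlimited function, which must decay fast enough to have a second moment. We approximate the Hermitian form $I_\beta(t)|P(t)|^2$ instead. Here $P$ ranges over the two-dimensional space $\mathcal P$ of complex polynomials $P(t)=p+bt$.

\begin{definition}[Approximants]
Let $M(t;\cdot,\cdot)$ be a family of Hermitian forms on $\mathcal P$, linear in the first argument, whose coefficients are continuous in $t$ and $O(t^{-2})$ at infinity. Write $M(t;P)=M(t;P,P)$. We call $M$ an \emph{$\eps$-approximant} of $I_\beta$ if
\[
\eps\bigl(M(t;P)-I_\beta(t)|P(t)|^2\bigr)\ge0\qquad\text{for all }P\in\mathcal P,\ t\ne\pm\beta/2 .
\]
It is \emph{$B$-bandlimited} if its Fourier transform in $t$ vanishes for $|\xi|\ge B$.
\end{definition}

The next statement is the Poisson summation argument of~\cite{S,M,FM} in this setting.

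\begin{proposition}[Conditioning via approximants]\label{prop:poisson}
Let $M$ be a bandlimited $\eps$-approximant of $I_\beta$, and let $(N-1)\delta\le\beta\le(N+1)\delta$. Define $P_\ell(t)=p_\ell+b_\ell t$ by $p_\ell=u_{0,\ell}$ and $b_\ell=-2\pi iC_Nu_{1,\ell}/\delta$, so that
\[
|b_\ell|^2=\frac{12\,|u_{1,\ell}|^2}{(N^2-1)\delta^2}.
\]
Then
\begin{equation}\label{eq:poisson}
\eps\|\bW\bu\|^2\le\frac{\eps}{N\delta}\sum_{\ell,\ell'}\sum_{j\in\mathbb Z}\widehat M\Bigl(\frac{\tau_\ell-\tau_{\ell'}+j}{\delta};P_\ell,P_{\ell'}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $Q_k=\sum_\ell e(-k\tau_\ell)P_\ell\in\mathcal P$, so that $(\bW\bu)_k=N^{-1/2}Q_k(k\delta)$. By continuity, $\eps M(t;P)\ge\eps|P(t)|^2$ for $|t|\le\beta/2$ and $\eps M(t;P)\ge0$ for $|t|\ge\beta/2$. The first range contains $k\delta$ for $|k|\le n$, and the second contains it for $|k|>n$. Hence $\eps N\|\bW\bu\|^2\le\eps\sum_{k\in\mathbb Z}M(k\delta;Q_k)$. Expand $Q_k$ and apply Poisson summation to each term.
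\end{proof}

\subsection{Two Families of Approximants}

The first family plays the role of Selberg's functions.

\begin{lemma}\label{lem:F}
Let $\beta\ge2$ if $\eps=-1$, and $\beta\ge1$ if $\eps=+1$. There is a $1$-bandlimited $\eps$-approximant $F$ of $I_\beta$ with
\[
\widehat F(0;P)=(\beta+2\eps)|p|^2+\frac{\beta(\beta+\eps)(\beta+2\eps)}{12}|b|^2 .
\]
\end{lemma}

The second family has a wider spectrum, so neighbouring sources interact. The interaction is dominated by a surplus on the diagonal, even at distances somewhat below $1$. Write $\|P\|_m^2=m|p|^2+m^3|b|^2/12$.

\begin{lemma}\label{lem:M}
There is an absolute constant $C_1$ with the following property. For each integer $m\ge C_1^2$ and each $\eps$, there is a $\frac32$-bandlimited $\eps$-approximant $M$ of $I_m$ such that the form
\[
D(P)=\eps\bigl(H_\eps(m)\|P\|_m^2-\widehat M(0;P)\bigr)
\]
satisfies
\begin{equation}\label{eq:pair}
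2|\widehat M(g;P,P')|\le\tfrac12D(P)+\tfrac12D(P')
\end{equation}
for all $P,P'\in\mathcal P$ and all $g\ge(m-1+C_1m^{-1/2})/m$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:W}}

Take $\delta=\alpha/N\le\Delta\le\frac12$ and use $F$ in~\eqref{eq:poisson}. Only the terms with $\ell=\ell'$ and $j=0$ survive. They give
\[
\eps\|\bW\bu\|^2\le\frac\eps\alpha\Bigl((\beta+2\eps)\|\bu_0\|^2+\frac{\beta(\beta+\eps)(\beta+2\eps)}{(N^2-1)\delta^2}\|\bu_1\|^2\Bigr).
\]
For $\eps=-1$, choose $\beta=\alpha$ and use $(N^2-1)\delta^2\le\alpha^2$. For $\eps=+1$, choose $\beta=(N-1)\delta\in[1,\alpha]$ and use $(N^2-1)\delta^2\ge\beta\alpha$. This proves~\eqref{eq:W1}.

For~\eqref{eq:W2} let $C=C_1+1$, so that the hypothesis forces $m\ge C^2$. Use $M$ with $\beta=m$. Take $\delta=m/N$ if $\eps=-1$, and $\delta=m/\sqrt{N^2-1}$ if $\eps=+1$. In both cases
\[
m\Delta/\delta\ge\sqrt{\alpha^2-\tfrac14}\ge\alpha-m^{-1/2}\ge m-1+C_1m^{-1/2}.
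\]
Order the sources cyclically and let $g_\ell\delta$ be the gap from source $\ell$ to source $\ell+1$. Every $g_\ell$ is in the range of~\eqref{eq:pair} and exceeds $3/4$. So only diagonal terms and consecutive pairs contribute to~\eqref{eq:poisson}. Each source belongs to two consecutive pairs, whence
\[
\eps N\delta\|\bW\bu\|^2\le\eps\sum_\ell\widehat M(0;P_\ell)+2\sum_\ell|\widehat M(g_\ell;P_{\ell+1},P_\ell)|\le\eps H_\eps(m)\sum_\ell\|P_\ell\|_m^2 .
\]
If $\eps=-1$, then $N\delta=m$ and $\sum_\ell\|P_\ell\|_m^2\ge m\|\bu\|^2$. If $\eps=+1$, then $N\delta\ge m$ and $\sum_\ell\|P_\ell\|_m^2=m\|\bu\|^2$. This proves~\eqref{eq:W2}. \qed

\section{Construction of the Approximants}\label{sec:constr}

\subsection{Approximation of One Edge}

We start from the odd part of Beurling's function~\cite{V},
\[
V(s)=S(s)\Bigl(\sum_{k\ne0}\frac{\sgn k}{(s-k)^2}+\frac2s\Bigr).
\]
It is entire of exponential type $2\pi$ and bounded on $\mathbb R$. Let $\rho$ be the odd function given for $s>0$ by
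\[
\rho(s)=\sum_{k\ge0}\frac1{2(s+k)^2(s+k+1)^2}=\sum_{k\ge0}\frac1{(s+k)^2}-\frac1s-\frac1{2s^2},
\]
and let $\nu(s)=s^2\rho(s)$. From $S(s)\sum_k(s-k)^{-2}=1$ we get $\sgn-V=2S\rho$. Thus
\begin{equation}\label{eq:U}
U(s):=\mathbf 1_{s<0}+S(s)\rho(s)=\tfrac12(1-V(s))\qquad(s\neq0)
\end{equation}
extends to an entire function of type $2\pi$.

For $s>0$, put $g_1(s)=1/(2s^2(1+3s))$ and $g_2(s)=1/(6s^3)$. Then
\begin{equation}\label{eq:tele}
g_1(s)-g_1(s+1)\le\frac1{2s^2(s+1)^2}\le g_2(s)-g_2(s+1).
\end{equation}
After clearing denominators, these read $9s^2+11s+4\le(1+3s)(4+3s)$ and $3s(s+1)\le3s^2+3s+1$. Summing~\eqref{eq:tele}, either from the first term of $\rho$ or from the second, gives
\begin{equation}\label{eq:nu}
\frac1{2+6s}\le\nu(s)\le\frac1{6s},\qquad \nu(s)\le\frac1{2(1+s)^2}+\frac{s^2}{6(1+s)^3}\le\frac1{2(1+s)} .
\end{equation}
For $z,b\in\mathbb C$ and $s\neq0$ define
\[
T(s;z,b)=\nu(s)|z+bs|^2-\tfrac16s|b|^2 .
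\]
Note that $T(-s;z,b)=-T(s;z,-b)$. By~\eqref{eq:nu}, the functions $\nu$, $s\nu$ and $s^2\nu-s/6$ are bounded, so $T$ is bounded in $s$.

\begin{lemma}\label{lem:edge}
Let $z=p+ab$ with $a$ real, and let $s\ne0$. Then $T(s;z,b)\le\frac12(|z|^2+|p|^2)$ if $a\ge1$, and $-T(s;z,b)\le\frac12(|z|^2+|p|^2)$ if $a\ge\frac12$. Moreover,
\begin{equation}\label{eq:intT}
\int K(s)T(s;z,b)\,ds=\tfrac16\Re(z\bar b).
\end{equation}
\end{lemma}

\begin{proof}
Throughout the proof of the two inequalities, $s>0$. The lower bound on $\nu$ gives
\begin{equation}\label{eq:minusT}
-T(s;z,b)\le\frac{\frac13s|b|^2-2s\Re(z\bar b)-|z|^2}{2+6s}\le\tfrac16\bigl(\tfrac13|b|^2-2\Re(z\bar b)\bigr)_+ .
\end{equation}

\emph{Upper bound.} Since $a\ge1$, we have $|b|^2\le(|z|+|p|)^2\le\frac32|z|^2+3|p|^2$. Let $x=s/(1+s)$ and $v=(1-x)z+xb$. The middle bound in the second chain of~\eqref{eq:nu} gives $T(s;z,b)\le\frac12|v|^2+\frac s6(x|v|^2-|b|^2)$. By convexity $|v|^2\le(1-x)|z|^2+x|b|^2$, so
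\[
T(s;z,b)\le\tfrac12|z|^2-\frac{x(3-x)}6|z|^2+\frac{x(2-x)}6|b|^2\le\tfrac12|z|^2+\tfrac12|p|^2 .
\]
The last step uses $\frac32(2-x)\le3-x$ and $x(2-x)\le1$. For negative arguments,~\eqref{eq:minusT} gives
\[
T(-s;z,b)\le\tfrac1{18}|b|^2+\tfrac13|z||b|\le\tfrac14|z|^2+\tfrac16|b|^2\le\tfrac12|z|^2+\tfrac12|p|^2 .
\]

\emph{Lower bound.} Since $a\ge\frac12$, we have $-\Re(z\bar b)\le|p||b|-\frac12|b|^2\le\frac12|p|^2$. By~\eqref{eq:minusT},
\[
-T(s;z,b)\le\tfrac16\bigl(2|p||b|-\tfrac23|b|^2\bigr)_+\le\tfrac14|p|^2 .
\]
Also, using $\nu\le\frac12$ and $s\nu\le\frac16$,
\[
-T(-s;z,b)=\nu(s)|z|^2-2s\nu(s)\Re(z\bar b)+\bigl(s^2\nu(s)-\tfrac s6\bigr)|b|^2\le\tfrac12|z|^2+\tfrac16|p|^2 .
\]

\emph{The integral.} The odd part of $T$ contributes nothing, so the integral equals $2\Re(z\bar b)\widehat G(0)$ with $G(s)=sS(s)\rho(s)$. This function is continuous, is $O(s^{-2})$, and vanishes on $\mathbb Z$. By~\eqref{eq:U}, $G(s)=sU(s)+\max(-s,0)$. Hence $G''$ is the Dirac mass at $0$ plus a distribution with spectrum in $[-1,1]$, and $\widehat G(\xi)=-1/(4\pi^2\xi^2)$ for $|\xi|\ge1$. Poisson summation yields $\widehat G(0)=\sum_{k\ne0}(4\pi^2k^2)^{-1}=1/12$.
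\end{proof}

\subsection{Proof of Lemma~\ref{lem:F}}

Following Selberg, we treat the two edges of the box separately. Let $a=\beta/2$, $s_\pm=\pm t-a$ and $z_\pm=P(\pm a)$. Then $P(t)=z_\pm\pm bs_\pm$ and $z_\pm=p+a(\pm b)$. Define
\begin{equation}\label{eq:F}
F(t;P)=I_\beta(t)|P(t)|^2+\sum_\pm K(s_\pm)\Bigl[T(s_\pm;z_\pm,\pm b)+\frac\eps2\bigl(|z_\pm|^2+|p|^2\bigr)\Bigr].
\end{equation}
By Lemma~\ref{lem:edge}, each bracket has the sign of $\eps$. By~\eqref{eq:U},
\[
F(t;P)=\bigl(U(s_+)+U(s_-)-1\bigr)|P(t)|^2+\sum_\pm K(s_\pm)\Bigl[-\frac{s_\pm|b|^2}6+\frac\eps2\bigl(|z_\pm|^2+|p|^2\bigr)\Bigr].
\]
So the coefficients of $F$ extend to entire functions of type $2\pi$. They are $O(t^{-2})$ on $\mathbb R$ by~\eqref{eq:F}. The Paley--Wiener theorem and the continuity of $\widehat F$ show that $F$ is $1$-bandlimited. Finally, $\int K=1$ and~\eqref{eq:intT} give
\[
\widehat F(0;P)=\beta|p|^2+\frac{\beta^3}{12}|b|^2+\frac\beta6|b|^2+\eps\Bigl(2|p|^2+\frac{\beta^2}4|b|^2\Bigr),
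\]
which is the stated value. \qed

\subsection{Proof of Lemma~\ref{lem:M}}

Let $\beta=m\ge80$ and $a=m/2$. Put
\[
x=t/a,\qquad q=ab,\qquad d=\bigl||t|-a\bigr|,\qquad d_1=\min(d,1).
\]
Since $m$ is an integer, $S(s_+)=S(s_-)=:S_m(t)$.

\emph{Step 1: cancelling the tails.} The function $S_m(t)/(t^2-a^2)$ is $1$-bandlimited. It has integral zero, since it is $1/m$ times the difference of two translates of $S(s)/s$. Adding a multiple of it is the freedom behind the non-uniqueness of Selberg's functions at integer length~\cite{S}. Set
\[
\widetilde F(t;P)=F(t;P)+\frac{\eps S_m(t)}{t^2-a^2}\Bigl[\Bigl(1+\frac{2\eps}m\Bigr)|p|^2-\Bigl(1+\frac{4\eps}{3m}\Bigr)|q|^2\Bigr],
\]
and define the even functions
\[
\chi(t)=\frac{(t^2-a^2)^2}{2a^2}\bigl(\rho(t-a)-\rho(t+a)\bigr),\qquad\omega(t)=(x^2-1)\Bigl(\chi(t)-\frac1m\Bigr).
\]
We claim that
\begin{align}
\eps\bigl(\widetilde F(t;P)-I_m(t)|P(t)|^2\bigr)&=S_m(t)\,\frac{2a^2}{(t^2-a^2)^2}\,\Gamma(t;P),\label{eq:err}\\
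\Gamma(t;P)&=(1+\eps\chi)|px+q|^2+\tfrac12(1+x^2)|p|^2+\eps\omega\bigl(|q|^2-|p|^2\bigr).\label{eq:Gamma}
\end{align}
Indeed, the terms $|z_\pm|^2$, $|p|^2$ and $T$ in~\eqref{eq:F} contribute to $\Gamma$, respectively,
\[
|px+q|^2+\tfrac12(x^2-1)(|q|^2-|p|^2),\qquad\tfrac12(1+x^2)|p|^2,\qquad\eps\chi|p+qx|^2-\frac{\eps(x^2-1)}{3m}|q|^2 .
\]
The added term contributes $\frac12(x^2-1)$ times its bracket. Summing, and using $|p+qx|^2=|px+q|^2+(x^2-1)(|q|^2-|p|^2)$, gives~\eqref{eq:Gamma}.

\emph{Step 2: a lower bound for the error.} For $t>a$, the series for $\rho$ gives
\begin{equation}\label{eq:chi}
\chi=\sum_{k=0}^{m-1}\pi_k^2,\qquad\pi_k=\frac{t^2-a^2}{m(t-a+k)(t-a+k+1)}.
\end{equation}
The $\pi_k$ are positive, decreasing in $k$, and sum to $1$. So $1/m\le\chi\le\pi_0=(d+m)/(m(d+1))$. For $0\le t<a$,~\eqref{eq:nu} gives
\[
0\le-\chi=\frac{2}{m^2}\bigl((m-d)^2\nu(d)+d^2\nu(m-d)\bigr)\le\frac1{1+d}.
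\]
In both cases $\omega\ge0$ and
\begin{equation}\label{eq:chibound}
1-|\chi|\ge\frac d{2(1+d)}\ge\frac{d_1}4 .
\end{equation}

Next, bound $\rho(t-a)-\rho(t+a)$ by the second inequality of~\eqref{eq:tele} when $t>a$, and by $\rho(s)\le1/(6s^3)$ for $s>0$ when $0\le t<a$. In both cases this gives $(x^2-1)\chi\le(3x^2+1)/(3m)$, that is, $\omega\le4/(3m)$. For $d\le1$ we also have $\omega\le5d/m$. Indeed, outside the box $x^2-1\le5d/m$ and $|\chi-1/m|\le1$, while inside $1-x^2\le4d/m$ and $|\chi-1/m|\le5/4$. Hence $0\le\omega\le5d_1/m$ everywhere.

Since $|p|^2+|q|^2\le2\bigl(|px+q|^2+(1+x^2)|p|^2\bigr)$, we obtain
\[
\Gamma\ge\Bigl(\frac{d_1}8-\frac{5d_1}m\Bigr)(|p|^2+|q|^2)\ge\frac{d_1}{16}(|p|^2+|q|^2).
\]
Now use $|t^2-a^2|\le dm(1+d)$, $d_1/d^2\ge(1+d)^{-2}$ and $|z_+|^2+|z_-|^2=2(|p|^2+|q|^2)$. They give
\begin{equation}\label{eq:margin}
\frac{2a^2}{(t^2-a^2)^2}\,\Gamma(t;P)\ge\frac{|z_+|^2+|z_-|^2}{64(1+d)^4}.
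\end{equation}

\emph{Step 3: the transform of $\widetilde F$ near the edge of its band.} We show that for $0<\vartheta<1$,
\begin{equation}\label{eq:edgeFT}
\bigl|\widehat{\widetilde F}(1-\vartheta/m;P,P')\bigr|\le\frac{C_2}m\,(|p|+\vartheta|q|)(|p'|+\vartheta|q'|),
\end{equation}
where $C_2$ is absolute and primes refer to $P'$.

By~\eqref{eq:err}--\eqref{eq:chi}, we have $\widetilde F(t;P,P')=S_m(t)R(t)$ for $t>a$, where $R$ is rational with poles in $[-a,a]$. By analytic continuation this holds on $\mathbb C$. On the circle $|t|=m$ we have $|\pi_k|\le5/m$, so the rational continuations of $\chi$ and $\omega$ are $O(1)$ there. Both are finite at infinity by Step~2. By the maximum principle they are $O(1)$ on $|t|\ge m$. Polarizing~\eqref{eq:Gamma} then gives
\begin{equation}\label{eq:R}
|R(t)|=O\bigl(m^{-2}|x|^{-4}(|x||p|+|q|)(|x||p'|+|q'|)\bigr),\qquad|t|\ge m .
\end{equation}

Let $\eta=\vartheta/m$. Move the Fourier integral to the line $\Im t=-1$ and expand
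\[
4\pi^2S_m(t)=2-(-1)^m\bigl(e(t)+e(-t)\bigr).
\]
The terms of negative frequency vanish on closing the contour downwards. Closing the remaining term upwards gives
\[
\widehat{\widetilde F}(1-\eta;P,P')=-\frac{(-1)^m}{4\pi^2}\oint_{|t|=1/\eta}R(t)e(\eta t)\,dt .
\]
On this circle $|x|=2/\vartheta$ and $|e(\eta t)|\le e^{2\pi}$. So~\eqref{eq:R} implies~\eqref{eq:edgeFT}.

\emph{Step 4: definition of $M$.} Let $w(s)=2^{-11}K(s/4)^2$. It is $\frac12$-bandlimited. Since $(1+4/\pi)^4<32$, it satisfies $0\le w(s)\le\frac1{64}(1+|s|)^{-4}$. The absolute constant $w_0=\widehat w(0)/(4\pi^2)$ lies in $(0,1/64)$. Define
\[
M=\widetilde F-\eps E,\qquad E(t;P)=S_m(t)\bigl(w(t-a)|z_+|^2+w(t+a)|z_-|^2\bigr).
\]
By~\eqref{eq:err} and~\eqref{eq:margin}, $M$ is an $\eps$-approximant of $I_m$. It is $\frac32$-bandlimited.

From $4\pi^2\widehat{Sw}(\xi)=2\widehat w(\xi)-\widehat w(\xi-1)-\widehat w(\xi+1)$ we get $\widehat{Sw}(0)=2w_0$, and $|\widehat{Sw}(g)|\le w_0$ for $g\ge\frac12$. Together with Lemma~\ref{lem:F}, the first fact gives
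\[
D(P)=\Bigl(1+\frac{2\eps}m\Bigr)|p|^2+4w_0(|p|^2+|q|^2).
\]
Put $Z=|p|^2+|p'|^2$ and $Y=|q|^2+|q'|^2$. Then $\frac12D(P)+\frac12D(P')\ge\frac14Z+2w_0(Z+Y)$.

Let $g\ge\frac12$ and $\psi=\pi mg$. Since $z_\pm=p\pm q$,
\begin{align*}
2|\widehat E(g;P,P')|&\le2w_0\bigl|e^{-i\psi}z_+\bar z'_++e^{i\psi}z_-\bar z'_-\bigr|\\
&=4w_0\bigl|(p\bar p'+q\bar q')\cos\psi-i(p\bar q'+q\bar p')\sin\psi\bigr|\\
&\le2w_0|\cos\psi|(Z+Y)+8w_0Z+\tfrac12w_0Y\sin^2\psi .
\end{align*}
Using $2(1-|\cos\psi|)\ge\sin^2\psi$ and $8w_0\le\frac18$, we conclude that
\begin{equation}\label{eq:slack}
\tfrac12D(P)+\tfrac12D(P')-2|\widehat E(g;P,P')|\ge\tfrac18Z+\tfrac12w_0Y\sin^2(\pi mg).
\end{equation}

For $g\ge1$ the transform of $\widetilde F$ vanishes, so~\eqref{eq:pair} follows. Now let $g=1-\vartheta/m$ with $0<\vartheta\le1-C_1m^{-1/2}$. As $\sin\pi\vartheta\ge2\vartheta(1-\vartheta)$, the right side of~\eqref{eq:slack} is at least $\frac18Z+2w_0C_1^2\vartheta^2Y/m$. By~\eqref{eq:edgeFT},
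\[
2\bigl|\widehat{\widetilde F}(g;P,P')\bigr|\le\frac{2C_2}m(Z+\vartheta^2Y).
\]
So~\eqref{eq:pair} holds with $C_1^2=\max(80,C_2/w_0)$, because $m\ge C_1^2\ge64C_2$. \qed

\subsection{The Scalar Extremal Problem at Integer Length}

The problem posed in~\cite{FM} is to optimize $\int X$ and $\int t^2X$ over $1$-bandlimited minorants or majorants $X$ of $I_\alpha$ that decay like $|t|^{-3-\eta}$ for some $\eta>0$ and satisfy $\int tX=0$. For an integer $\alpha=m\ge2$, with $a=m/2$, both moments are optimized by
\[
X_\eps(t)=U(s_+)+U(s_-)-1+\frac{2\eps a^2S_m(t)}{(t^2-a^2)^2}=I_m(t)+\eps\,\frac{2a^2S_m(t)}{(t^2-a^2)^2}\,\bigl(1+\eps\chi(t)\bigr).
\]
The first expression shows that $X_\eps$ is even and entire of type $2\pi$. Inequality~\eqref{eq:chibound} holds for all $m\ge2$, so the second expression shows that $X_\eps=O(t^{-4})$ and $\eps(X_\eps-I_m)\ge0$.

For any competitor $X$, Poisson summation expresses both moments as sums over $\mathbb Z-a$ with non-negative weights. At each point of this lattice $X_\eps$ takes the extreme value allowed: $1$ inside the box, $0$ outside, and $(1+\eps)/2$ at $\pm a$. Hence $X_\eps$ is extremal, with moments $m+\eps$ and $m^3H_\eps(m)/12$. The minorant for $m=3$ appears in work of Diederichs~\cite{D}. The second-moment problem is closely related to the ball problem of Holt and Vaaler~\cite{HV} in dimension three.

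\section{Proof of Lemma~\ref{lem:sharp}}\label{sec:sharp}

Let $f(t)=\sum_\ell b_\ell e(-\lambda_\ell t)$ be a non-zero absolutely convergent sum whose frequencies are at least $\alpha/\beta$ apart. We first show that
\begin{equation}\label{eq:test}
h_-(\alpha)\le\mathcal R_\beta(f):=\frac{12}{\beta^3\sum_\ell|b_\ell|^2}\int_{-\beta/2}^{\beta/2}t^2|f(t)|^2\,dt\le h_+(\alpha).
\end{equation}
By truncation we may assume the sum is finite. Take $\tau_\ell=\beta\lambda_\ell/N$ and $\bu=(\bm 0,(b_\ell))$. For large $N$ we have $N\Delta\ge\alpha$, and $\|\bW\bu\|^2/\|\bu\|^2$ tends to $\mathcal R_\beta(f)$ by convergence of Riemann sums. Testing~\eqref{eq:J} on $\bu$ with $\bc=\bm 1$, and then with $\bc=\kappa\bm 1$, gives~\eqref{eq:test}.

\subsection{A Lattice with One Defect}

We adapt the example by which Ingham~\cite{I} showed that his inequality fails at the critical length. For $0<\zeta<1$, let $\Psi(y)=(1-\zeta e(y))^{-1/2}$ with the principal branch, and $L=\int_0^1|\Psi|^2$. Put $\lambda=\frac12+\frac1{4m}$ and
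\[
f(t)=2\Re\bigl(e^{-i\eps\pi/4}e(\lambda y)\Psi(y)\bigr),\qquad y=t+m/2 .
\]
The frequencies are $\pm(\lambda+k)$ for $k\ge0$. They are at least $1$ apart, and $\sum|b_\ell|^2=2L$.

As $\zeta\to1$ we have $L\to\infty$. For fixed large $A$, the integrals of the even function $|\Psi|^2$ over $|y|\le A(1-\zeta)$ and over $1/A\le|y|\le\frac12$ stay bounded. On the remaining ranges $A(1-\zeta)\le\pm y\le1/A$, we have $\arg\Psi=\pm\pi/4+O(1/A)$. Consequently the measure $|f|^2dy/(2L)$ concentrates at the integers. The mass immediately to the right ($+$) or left ($-$) of $y=k$ tends to
\[
\cos^2\Bigl(-\frac{\eps\pi}4+\frac{\pi k}{2m}\pm\frac\pi4\Bigr).
\]
The two sides of each integer add up to $1$. The right side of $0$ and the left side of $m$ each carry $(1+\eps)/2$. So the limit of $\mathcal R_m(f)$ counts $m+\eps$ consecutive points placed symmetrically about $t=0$, each with weight one:
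\[
\mathcal R_m(f)\longrightarrow\frac{(m+\eps)\bigl((m+\eps)^2-1\bigr)}{m^3}=H_\eps(m).
\]
By~\eqref{eq:test} with $\alpha=\beta=m$, this proves the first assertion.

\subsection{Two Interlaced Lattices}

Let $\alpha=m-1+z$ and $\beta=m-\frac12$. For $\beta'$ close to $\beta$ with $\eps(\beta'-\beta)>0$, put $\eta'=1-\alpha/\beta'>0$ and
\[
f(t)=\bigl(1\pm e((1+\eta')t)\bigr)\sum_{j=0}^{J-1}e\bigl(2j(t-\tfrac14)\bigr).
\]
The gaps between frequencies are $1\pm\eta'\ge\alpha/\beta'$, and $\sum|b_\ell|^2=2J$. As $J\to\infty$, the Fej\'er kernel $J^{-1}|\sum_j e(2j(t-\frac14))|^2$ converges to masses $\frac12$ on $\frac14+\frac12\mathbb Z$.

The points $\pm\beta/2$ belong to this lattice. So $[-\beta'/2,\beta'/2]$ contains $2\mu$ lattice points $t_k$, where $\mu=\beta+\eps/2$ is an integer. Let $J\to\infty$ and then $\beta'\to\beta$. With $\eta=(\frac12-z)/\beta$, the quotient $\mathcal R_{\beta'}(f)$ tends to
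\begin{equation}\label{eq:limit}
\frac6{\beta^3}\Bigl(\sum_kt_k^2\pm\Re\sum_kt_k^2\,e((1+\eta)t_k)\Bigr).
\end{equation}
The first term equals $\mu(\mu^2-\frac14)/\beta^3=1+\frac{3\eps}{2\beta}+\frac1{2\beta^2}$. For the second, differentiate
\[
\sum_ke((1+\eta)t_k)=(-1)^\mu\frac{\sin(\pi\mu\eta)}{\cos(\pi\eta/2)}
\]
twice in $\eta$. Since $\eta=O(1/m)$, this gives
\[
\sum_kt_k^2\,e((1+\eta)t_k)=(-1)^\mu\frac{\mu^2}4\sin(\pi\mu\eta)+O(1).
\]
Moreover $\mu\eta=\frac12-z+O(1/m)$, so $\sin(\pi\mu\eta)=1-O(z^2+m^{-2})$. Choose the sign $\pm$ to be $\eps(-1)^\mu$. Then~\eqref{eq:limit} equals
\[
1+\frac{3\eps}{2\beta}+\frac1{2\beta^2}+\frac{3\eps\mu^2}{2\beta^3}+O(z^2m^{-1}+m^{-3})=H_\eps(\beta)+O(z^2m^{-1}+m^{-3}).
\]
Together with~\eqref{eq:test}, this proves~\eqref{eq:window}. \qed

\section{Conclusion and Future Work}\label{sec:concl}

The worst-case extreme eigenvalues of the normalized FIM equal $(1\pm1/m)(1\pm2/m)$, with $m=\lceil\alpha\rceil$, at every integer $\alpha\ge2$ and on a density-one set of real $\alpha$. For every other $\alpha>2$, Theorem~\ref{thm:main}(a) confines them to explicit intervals of length $O(\alpha^{-2})$.

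The constant $C$ in part (b) is effective, but it is large and we have not optimized it, so that part concerns large separations. The exact values of $h_\pm$ remain open at small non-integer $\alpha$ and inside the windows of width $\alpha^{-1/2}$. So does the precise rate at which $h_-(\alpha)$ vanishes as $\alpha\downarrow2$.

\begin{thebibliography}{99}
\bibitem{FM} M. Ferreira Da Costa and U. Mitra, ``On the stability of super-resolution and a Beurling--Selberg type extremal problem,'' in \emph{Proc. IEEE ISIT}, 2022, pp. 1737--1742. arXiv:2202.02932.
\bibitem{H} M. Hockmann, ``Analysis of the sparse super resolution limit using the Cram\'er-Rao lower bound,'' arXiv:2311.03178, 2023.
\bibitem{S} A. Selberg, ``Lectures on sieves,'' in \emph{Collected Papers}, vol. II. Springer, 1991.
\bibitem{V} J. D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull. Amer. Math. Soc.}, vol. 12, pp. 183--216, 1985.
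\bibitem{M} A. Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. ACM STOC}, 2015, pp. 821--830.
\bibitem{AB} C. Aubel and H. B\"olcskei, ``Vandermonde matrices with nodes in the unit disk and the large sieve,'' \emph{Appl. Comput. Harmon. Anal.}, 2019. arXiv:1701.02538.
\bibitem{HK} M. Hockmann and S. Kunis, ``Weak sparse superresolution is well-conditioned,'' \emph{SIAM J. Imaging Sci.}, vol. 16, pp. SC1--SC13, 2023.
\bibitem{F1} M. Ferreira Da Costa, ``Second-order Beurling approximations and super-resolution from bandlimited functions,'' in \emph{Proc. SampTA}, 2023.
\bibitem{F2} M. Ferreira Da Costa, ``The condition number of weighted non-harmonic Fourier matrices with applications to super-resolution,'' preprint hal-04261330, 2023.
\bibitem{F3} M. Ferreira Da Costa, ``A discrete Abel-Hilbert principle for conditioning of weighted and first-order confluent Vandermonde operators,'' preprint hal-05667282, 2026.
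\bibitem{GFL} J. Gabet, M. Ferreira Da Costa, and K. Lee, ``Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling--Selberg approximation,'' arXiv:2611.18900, 2026.
\bibitem{BD} D. Batenkov and N. Diab, ``Super-resolution of generalized spikes and spectra of confluent Vandermonde matrices,'' arXiv:2203.11923, 2022.
\bibitem{D} B. Diederichs, ``Well-posedness of sparse frequency estimation,'' arXiv:1905.08005, 2019.
\bibitem{HV} J. J. Holt and J. D. Vaaler, ``The Beurling--Selberg extremal functions for a ball in Euclidean space,'' \emph{Duke Math. J.}, vol. 83, 1996.
\bibitem{I} A. E. Ingham, ``Some trigonometrical inequalities with applications to the theory of series,'' \emph{Math. Z.}, vol. 41, pp. 367--379, 1936.
\end{thebibliography}

\end{document}
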